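# OMZ Revisited, OMG Replaced: Short Proofs for Truthful Online Crowdsourced Sensing in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile crowdsourced sensing, a crowdsourcer with a fixed budget and a monotone submodular value function hires users who come and go over time. Zhao, Li and Ma proposed two mechanisms, *OMZ* for users who cannot wait and *OMG* for general arrival-departure intervals, and claimed six properties for each. We give a short, self-contained proof of their theorem for the unchanged *OMZ*, with consumer sovereignty in the conditional sense that they verify. As in their work, competitiveness assumes that each user has small value and that a random half of the users arrives by the midpoint. For a suitable parameter, our bound on the ratio to the offline optimum tends to 8 in both the i.i.d. and the secretary model. Their theorem for *OMG* is false as stated: that mechanism is neither cost-truthful nor constant-competitive. Under the same assumptions, we prove all six properties for a deterministic replacement, with unconditional sovereignty and a bound tending to 32.

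## I. Introduction

Mobile crowdsourced sensing relies on smartphone owners to gather data such as traffic conditions or signal coverage. These users have private costs and are available only for limited periods. A crowdsourcer must therefore settle each purchase before the user leaves, without knowing who will come next.

Zhao, Li and Ma [1] treat this problem as an online auction. They ask for *computational efficiency*, *individual rationality*, *budget feasibility*, *truthfulness*, *consumer sovereignty* and *constant competitiveness*. Their Theorem 1 asserts these properties for *OMZ* when every user departs on arrival. Their Theorem 2 asserts them for *OMG* in general.

Most of the difficulty lies in competitiveness. The argument in [1] passes through Singer's offline mechanism and its approximation theorem [2], a concentration lemma from [3], and a lemma on halving the budget. It then carries out a separate case analysis and parameter optimization for each of two arrival models.

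Our main idea is to assign the users additive weights, equal to value net of cost, before the arrival order is drawn. The same weight lemma controls what the sample reveals and what the mechanism later buys. This gives one inequality valid for every arrival order, and a variance bound finishes the proof in both models. None of the ingredients listed above is needed, and we invoke no outside theorem.

Under the arrival and small-user assumptions of [1], we obtain the following results.

- **Zero intervals.** *OMZ* has the six properties, with the conditional sovereignty established in [1]. With its parameter $\delta$ set to 2, the limiting ratio is at most 8, in expectation and against the optimum. The figures in [1] are 8 (i.i.d.) and 96 (secretary, with constant probability), both against the weaker benchmark of [2].
- **General intervals.** Theorem 2 of [1] cannot be proved for *OMG* itself, as two examples show. We prove its full conclusion for a different deterministic mechanism, *OMG′*, with no assumption on departure times.

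Section II fixes the model. Sections III and IV treat the two cases, Section V discusses earlier work, and Section VI concludes. The appendix contains two supplements that the theorems do not use.

## II. System Model and Problem Formulation

The crowdsourcer has a budget $B$ and a deadline $T\ge2$. The users form a set $\mathcal U=\{1,\dots,n\}$ of unknown size. User $i$ has a task set, a cost $c_i>0$, and arrival and departure times $a_i\le d_i$ in $\{1,\dots,T\}$. It reports a bid $b_i>0$ and an interval $[\hat a_i,\hat d_i]\subseteq[a_i,d_i]$. Its index and task set cannot be falsified.

By time $\hat d_i$ the mechanism must decide whether $i$ belongs to the selected set $S$, and fix its payment $p_i$. A selected user has utility $p_i-c_i$, and any other user has utility 0.

The value function $V$ is monotone and submodular, with $V(\emptyset)=0$. We write $S+i=S\cup\{i\}$ and $V_i(S)=V(S+i)-V(S)$. For numbers $x_i$ we write $x(Y)=\sum_{i\in Y}x_i$. Put

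$$\mathrm{OPT}=\max\{V(X):c(X)\le B\},\qquad v=\max_iV(\{i\}),\qquad \omega=\mathrm{OPT}/v,$$

ignoring the trivial case $\mathrm{OPT}=0$. Every marginal value lies in $[0,v]$.

The six properties are these.

- **Computational efficiency:** each time step takes polynomial time, given access to $V$.
- **Individual rationality:** truthful users never have negative utility.
- **Budget feasibility:** $p(S)\le B$.
- **Truthfulness:** the true cost and interval maximize a user's utility, whatever the others report.
- **Consumer sovereignty:** with the other reports fixed, every user wins by bidding low enough. The *conditional* form promises this to every user whose posted price is positive and fits the budget currently available.
- **Constant competitiveness:** under truthful reports, $\mathbb E[V(S)]$ is at least a constant fraction of $\mathrm{OPT}$.

Lemma 6 of [1] verifies the conditional form of sovereignty. The condition cannot be dropped for *OMZ*, which rejects a user whose price exceeds the budget regardless of its bid.

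Let $h=\lfloor T/2\rfloor$. Let $A=\{i:a_i\le h\}$ be the early users and $L=\mathcal U\setminus A$ the late users. Only competitiveness needs the next two assumptions.

**Random arrivals.** Given the costs and task sets, each user lies in $A$ with probability between $\gamma$ and $1-\gamma$, for a constant $0<\gamma\le1/2$. The events $\{i\in A\}$ have pairwise non-positive covariances.

In the secretary model, the analysis in [1] takes $A$ to be a uniformly random half of $\mathcal U$, which gives $\gamma=1/2$. More generally, a uniformly random $k$-subset qualifies with $\gamma=\min\{k,n-k\}/n$, since $\frac{k(k-1)}{n(n-1)}\le\frac{k^2}{n^2}$. The i.i.d. model reduces to the secretary model by conditioning on the multiset of cost and task-set pairs.

**Small users.** The number $\omega$ is sufficiently large. In [1] this is assumed with the value of a particular feasible set in place of $\mathrm{OPT}$, which is a stronger requirement.

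We express our guarantees through

$$f(y)=y-\sqrt{vy}-\tfrac32v .$$

For $y=\mathrm{OPT}/r$, we have $f(y)\ge y/8$ whenever $\omega\ge4r$, and $f(y)/y\to1$ as $\omega\to\infty$.

## III. The Zero Arrival-departure Interval Case

Throughout this section $a_i=d_i$ for all $i$. Simultaneous arrivals are handled in index order.

### A. Mechanism Design

We recall *OMZ* from [1]. It has parameters $\epsilon>0$ and $\delta>1$. With $\ell=\lfloor\log_2T\rfloor$, stage $s=0,\dots,\ell$ ends at time $\lfloor2^{s-\ell}T\rfloor$ and has stage-budget $B'=2^{s-\ell}B$.

> **Algorithm 1 (*OMZ*).** Start with $S=\emptyset$ and $\rho^*=\epsilon$.
> 1. When user $i$ arrives, select it at price $V_i(S)/\rho^*$ if $b_i\le V_i(S)/\rho^*\le B'-p(S)$.
> 2. When a stage ends, run Algorithm 2 on its stage-budget and all users seen so far. A positive result becomes the new $\rho^*$.

> **Algorithm 2 (threshold for budget $B'$ and sample $Y$).** Start with $J=\emptyset$.
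> 1. While $J\ne Y$, take $i\in Y\setminus J$ of largest density $V_i(J)/b_i$. If this density is positive and at least $V(J+i)/B'$, add $i$ to $J$. Otherwise leave the loop.
> 2. Return $V(J)/(\delta B')$.

Keeping the old threshold when $J$ is empty follows the worked example in [1, Section IV]. Note that the last stage serves exactly $L$, and that its threshold is computed from $(B/2,A)$.

### B. Mechanism Analysis

Lemma 1 settles five of the properties, and Lemmas 2–5 give competitiveness. In all proofs we rescale money so that $B=1$.

**Lemma 1.** *OMZ is computationally efficient, individually rational, budget feasible and truthful, and satisfies conditional consumer sovereignty.*

*Proof.* A time step needs $O(n^2)$ evaluations of $V$. The two inequalities in step 1 give individual rationality and budget feasibility. Neither a user's price nor its budget test depends on its bid. So if the test passes, the user wins exactly when its bid is at most that price. This gives conditional sovereignty and makes bidding $c_i$ optimal. A one-point interval cannot be misreported. ∎

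For competitiveness, assume truthful reports. Call a set $H$ **$\lambda$-saturated on $Y$** if $V_i(H)\le\lambda c_i$ for all $i\in Y$. This property persists when $\lambda$ increases.

**Lemma 2.** *For every $X\subseteq\mathcal U$ and $\lambda\ge0$, there are weights $w_i\in[0,v]$ with $w(\mathcal U)\ge V(X)-\lambda c(X)$ such that $V(H)\ge w(Y)$ whenever $H$ is $\lambda$-saturated on $Y$.*

*Proof.* For $i\in X$, let $X_i=\{j\in X:j<i\}$ and $w_i=\max\{0,V_i(X_i)-\lambda c_i\}$. Give all other users weight 0. The bound on $w(\mathcal U)$ follows by telescoping. For $Q=\{i\in Y:w_i>0\}$, submodularity and monotonicity give

$$
\begin{aligned}
w(Y)+\lambda c(Q)&=\sum_{i\in Q}V_i(X_i)\le\sum_{i\in Q}V_i(X_i\cap Q)=V(Q)\\
&\le V(H)+\sum_{i\in Q}V_i(H)\le V(H)+\lambda c(Q).\qquad∎
\end{aligned}
$$

Let $M=\max\{V(X):c(X)\le1/2\}$. We fix two weight vectors from Lemma 2, neither of which depends on the arrival or departure times.

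- For $w$, take $\lambda=\mathrm{OPT}/2$ and a set attaining $\mathrm{OPT}$. Then $w(\mathcal U)\ge\mathrm{OPT}/2$.
- For $w'$, take $\lambda=M$ and a set attaining either $\mathrm{OPT}$ or $M$, whichever gives more weight. Then $w'(\mathcal U)\ge\max\{\mathrm{OPT}-M,\,M/2\}\ge\mathrm{OPT}/3$.

**Lemma 3.** *Let $\delta\ge2$, and let Algorithm 2 return $\rho$ on $(1/2,Y)$, where $Y$ is any sample. Suppose a set $H$ satisfies*

$$V(H)+v\ge\rho/2\quad\text{or}\quad H\text{ is }\rho\text{-saturated on }L.\tag{1}$$

*Then*

$$V(H)\ge\min\Big\{\frac{\mathrm{OPT}}{4\delta},\ \frac{w(Y)}{\delta},\ w'(L)\Big\}-\frac32v .$$

*Proof.* Let $g=V(J)$, so that $\rho=2g/\delta$. By the stopping rule, $J$ is $2(g+v)$-saturated on $Y$. If $g+v\le\mathrm{OPT}/4$, Lemma 2 therefore gives $g\ge w(Y)$. In all cases,

$$g+v\ge\min\{\mathrm{OPT}/4,\ w(Y)\}.\tag{2}$$

The first alternative in (1) says $V(H)\ge g/\delta-v$, so (2) proves the claim in that case.

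For the second alternative, we check that $g\le M$. Suppose $J\ne\emptyset$. The densities at which users join $J$ are non-increasing, and the last is at least $2g$. Summing marginal values gives $g\ge2g\,c(J)$, so $c(J)\le1/2$ and $g\le M$. Hence $\rho\le M$, and Lemma 2 gives $V(H)\ge w'(L)$. ∎

The next lemma is the only use of randomness in the proofs of the theorems.

**Lemma 4.** *Let $y>0$, and let $x,x'$ be fixed weight vectors with entries in $[0,v]$, each of total at least $y/\gamma$. Under random arrivals,*

$$\mathbb E\min\{y,\ x(A),\ x'(L)\}\ge y-\sqrt{vy}.$$

*Proof.* Scale the weights down until $x(A)$ and $x'(L)$ both have mean $y$. Since covariances are non-positive, $\operatorname{Var}x(A)\le\sum_ix_i^2\Pr[i\in A]\le vy$. Thus

$$\mathbb E\,(y-x(A))^+=\tfrac12\,\mathbb E\,|y-x(A)|\le\tfrac12\sqrt{vy}.$$

The same holds for $x'(L)$, because complementing two events preserves their covariance. The minimum is at least $y$ minus these two shortfalls. ∎

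**Lemma 5.** *Under random arrivals, OMZ with $\delta\ge2$ satisfies $\mathbb E[V(S)]\ge f\big(\gamma\,\mathrm{OPT}/(2\delta)\big)$.*

*Proof.* We verify (1) for the final set $S$ and the sample $Y=A$. This is trivial if $\rho=0$. Otherwise the last stage uses the threshold $\rho$ and pays at most $V(S)/\rho$, while the earlier stages pay at most $1/2$ in total.

If some late user fails the budget test, then $v/\rho>1/2-V(S)/\rho$, which is the first alternative. If none does, every rejected late user costs more than its price. Marginal values only decrease as $S$ grows, so $S$ is $\rho$-saturated on $L$.

Now apply Lemma 3, followed by Lemma 4 with $x=w/\delta$, $x'=w'$ and $y=\gamma\,\mathrm{OPT}/(2\delta)\le\mathrm{OPT}/(4\delta)$. ∎

Lemmas 1 and 5 together give the theorem.

**Theorem 1.** *With zero arrival-departure intervals, OMZ is computationally efficient, individually rational, budget feasible and truthful, and satisfies conditional consumer sovereignty. For fixed $\delta\ge2$, it is constant-competitive under random arrivals when $\omega\ge8\delta/\gamma$. Its ratio is at most $2\delta/\gamma+o(1)$ as $\omega\to\infty$.*

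In both models of [1] we have $\gamma=1/2$, so $\delta=2$ gives the limiting bound 8. The choices $\delta=4$ and $\delta=12$ made in [1] give 16 and 48, again against $\mathrm{OPT}$.

## IV. The General Case

We first explain why the mechanism has to change. *OMG* [1, Algorithm 4] modifies *OMZ* in three ways.

- A user enters the sample only on departure.
- At each time step, the unselected users who are present are examined in decreasing order of marginal value.
- After a threshold update, all present users are examined again at price $V_i(S\setminus\{i\})/\rho^*$. An earlier winner's payment is raised to this price if it is higher and the new stage-budget permits.

In both examples below, $V$ counts the tasks covered.

**Example 1 (*OMG* is not cost-truthful).** Let $T=2$, $B=8$, $\epsilon=1$ and $\delta=4$. The first stage-budget is 4.

| User | Interval | Tasks | Cost |
|---|---|---|---|
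| 1 | $[1,2]$ | $\tau_1,\tau_2$ | 3 |
| 2 | $[1,1]$ | $\tau_1$ | 1 |
| 3 | $[1,1]$ | eight other tasks | 1 |

Suppose all reports are true. At time 1, user 3's price 8 exceeds the stage-budget, user 1 declines the price 2, and user 2 wins at price 1. On the sample $\{2,3\}$, Algorithm 2 picks $J=\{3\}$ and returns $1/2$. User 1 now has marginal value 1, so its price is again 2. It ends with utility 0.

Suppose instead that user 1 bids 2. It wins at time 1, and user 2 is rejected with marginal value 0. The sample and the new threshold are the same as before. User 1's payment is raised to $2/(1/2)=4$, so its utility is 1.

The argument in [1, Appendix E] overlooks that an underbid can shut out a competitor and so preserve the bidder's marginal value.

**Example 2 (*OMG* is not constant-competitive).** Take $n$ users with one distinct task each, cost $B/n$, departure time $T$, and any arrival times. The sample is empty until the deadline, so the threshold stays at $\epsilon$. Each winner is paid $1/\epsilon$. Hence $V(S)\le\epsilon B$, whereas $\mathrm{OPT}=\omega=n$.

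### A. Mechanism Design

Example 1 suggests that a user's response to one price should not affect any other price it faces. Example 2 shows that users who stay past the midpoint need separate treatment. We therefore run three sales, each of which ignores the winners of the others.

Queue the users by reported arrival time, breaking ties by index, and put

$$E=\{i:\hat d_i\le h\},\qquad P=\{i:\hat a_i\le h<\hat d_i\}.$$

Under truthful reports, $E$ and $P$ partition $A$.

> **Algorithm 3 (*OMG′*).**
>
> 1. *Entry offer.* The $k$-th user in the queue wins on arrival at price $B/(4k(k+1))$ if its bid is at most this price.
> 2. *Midpoint auction.* At time $h+1$, start with $K=\emptyset$ and scan $P$ in index order. Let $K_i$ be the current set at user $i$'s turn, and let
> $$q_i=\frac{B\,V_i(K_i)}{8\,V(K_i+i)}\qquad(\text{with }0/0=0).$$
> Add $i$ to $K$ if $b_i\le q_i$. After the scan, each member of $W=\{i\in K:V(K_i+i)>V(K)/2\}$ wins at its price $q_i$.
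> 3. *Last stage.* Let $\rho$ be the result of Algorithm 2 on $(B/2,E)$ with $\delta=2$, and skip this sale if $\rho=0$. Start with $H=\emptyset$. Examine each $i\notin E$ once, in queue order, at time $\max\{\hat a_i,h+1\}$. If $b_i\le V_i(H)/\rho$ and $V(H+i)\le\rho B/2$, then $i$ wins at price $V_i(H)/\rho$ and joins $H$.
>
> Select every user who wins some sale, and pay it the highest price at which it won.

All decisions about a user are made within its reported interval. The entry offers are small and serve only to secure sovereignty.

### B. Mechanism Analysis

**Lemma 6.** *OMG′ is computationally efficient, individually rational and budget feasible, and satisfies unconditional consumer sovereignty.*

*Proof.* The whole run uses $O(n^2)$ evaluations of $V$. Winners receive at least their bids. Every user gets a positive entry offer that does not depend on its bid.

The entry offers total at most $\sum_k1/(4k(k+1))=1/4$. Each $i\in W$ has $q_i\le V_i(K_i)/(4V(K))$, so these prices total at most $1/4$. The winning prices of the last stage total $V(H)/\rho\le1/2$. ∎

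**Lemma 7.** *OMG′ is truthful in cost and time.*

*Proof.* Fix the other users' reports. We claim that each sale presents user $i$ with a price that is independent of $b_i$ and cannot rise when its reported interval shrinks, and that $i$ wins exactly when $b_i$ is at most this price. Exclusion from a sale counts as price 0.

*Entry offer.* A later arrival can only increase $k$.

*Midpoint auction.* For $i\in P$, the number $q_i$ depends only on users of smaller index, and all bids $b_i\le q_i$ produce the same run. The price is $q_i$ if that run puts $i$ in $W$, and 0 otherwise. Shrinking the interval either changes nothing or removes $i$ from $P$.

*Last stage.* Shrinking the interval cannot take $i$ out of $E$. While $i\notin E$, the threshold is independent of its report, and the set $H$ at its turn is determined by the users ahead of it. A later arrival only extends this list of users, and so only enlarges $H$. The price is $V_i(H)/\rho$ if $V(H+i)\le\rho/2$, and 0 otherwise. It is non-increasing in $H$.

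This proves the claim. Let $\pi(I)$ be the largest of the three prices when $i$ reports the interval $I$. Then $i$ is selected exactly when $b_i\le\pi(I)$, and it is paid $\pi(I)$. No report yields more than $\max\{0,\pi([a_i,d_i])-c_i\}$, and the true report yields exactly this. ∎

**Lemma 8.** *Under random arrivals and arbitrary departure times, OMG′ satisfies $\mathbb E[V(S)]\ge f(\gamma\,\mathrm{OPT}/16)$.*

*Proof.* The final set $H$, taken to be empty if $\rho=0$, satisfies (1). Indeed, the first alternative holds if $\rho=0$ or some late user fails the test $V(H+i)\le\rho/2$. Otherwise every rejected late user costs more than its price, and the second holds. Lemma 3 gives

$$V(H)\ge\min\{\mathrm{OPT}/8,\ w(E)/2,\ w'(L)\}-\tfrac32v .$$

Every $i\in P\setminus K$ has $c_i>q_i$, so $K$ is $8(V(K)+v)$-saturated on $P$. As in (2), this gives $V(K)+v\ge\min\{\mathrm{OPT}/16,\ w(P)\}$. The set $K\setminus W$ is an initial segment of $K$ with value at most $V(K)/2$. By subadditivity,

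$$V(W)\ge V(K)/2\ge\min\{\mathrm{OPT}/32,\ w(P)/2\}-\tfrac12v .$$

One of $w(E)$ and $w(P)$ is at least $w(A)/2$, and $S\supseteq H\cup W$. So, whatever the departure times,

$$V(S)\ge\min\{\mathrm{OPT}/32,\ w(A)/4,\ w'(L)\}-\tfrac32v .$$

Apply Lemma 4 with $x=w/4$, $x'=w'$ and $y=\gamma\,\mathrm{OPT}/16\le\mathrm{OPT}/32$. ∎

**Theorem 2.** *With arbitrary arrival-departure intervals, the deterministic mechanism OMG′ is computationally efficient, individually rational, budget feasible and truthful in cost and time, and satisfies unconditional consumer sovereignty. It is constant-competitive under random arrivals when $\omega\ge64/\gamma$. As $\omega\to\infty$, its ratio is at most $16/\gamma+o(1)$, which is $32+o(1)$ in both models of [1].*

## V. Related Work

### A. Budget-feasible Mechanisms and Crowdsourced Sensing

Singer [2] introduced budget-feasible mechanisms and the proportional-share rule behind Algorithm 2. The model, *OMZ* and *OMG* are due to Zhao, Li and Ma [1]. Our statements about their work concern the arXiv text, and we have not examined its later conference and journal versions.

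Jalaly and Tardos [4, Lemma 3.2] simplified the offline analysis by comparing the greedy set directly with the optimum. Inequality (2) adapts their argument to a sample. Our midpoint auction is a simplified form of the one-pass auctions of Han et al. [5] and Han and Lu [6], which lower the price per unit of value as value accumulates and retain a suffix of the accepted sellers. Those mechanisms are offline.

### B. Online Auctions and Secretary Problems

Badanidiyuru, Kleinberg and Singer [7] gave a constant-competitive bidding mechanism for submodular values in random order. Amanatidis, Kleer and Schäfer [8] covered non-monotone values, using a knapsack approximation algorithm and a random-partition lemma that goes back to Bei et al. [9]. Charalampopoulos, Fotakis and Tolias [10] obtained a 1046-competitive posted-price mechanism through Bernstein's inequality and a count of valuable rounds. These results need no small-user assumption, but they concern other mechanisms and do not let users choose when to appear.

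The alternative in (1), that either the budget is nearly spent or the rejected users are expensive, is standard [1], [8]. So is bounding a submodular function below by additive marginal weights [3], [10]. Our simplification is to subtract costs inside the weights, so that one lemma handles the sample, the last stage and the midpoint auction.

Holding an auction among waiting bidders when sampling ends is an idea of Hajiaghayi, Kleinberg and Parkes [11]. Lemma 7 follows the known principle that bid-independent prices, monotone in the reported interval, give truthfulness [12].

## VI. Conclusion

For small users arriving in random order, the competitiveness of *OMZ* follows from one deterministic inequality and a variance bound. This proves Theorem 1 of [1], with sovereignty in the sense verified there, and improves the limiting secretary bound from 96 to 8. Theorem 2 of [1] fails for *OMG*. Under the same assumptions, its six conclusions hold for *OMG′*, whose competitiveness comes from the same lemmas.

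## References

[1] D. Zhao, X.-Y. Li and H. Ma, "OMG: How much should I pay Bob in truthful online mobile crowdsourced sensing?" arXiv:1306.5677, 2013.

[2] Y. Singer, "Budget feasible mechanisms," *FOCS*, 2010.

[3] M. Bateni, M. Hajiaghayi and M. Zadimoghaddam, "Submodular secretary problem and extensions," *APPROX*, 2010.

[4] P. Jalaly and É. Tardos, "Simple and efficient budget feasible mechanisms for monotone submodular valuations," *WINE*, 2018; arXiv:1703.10681.

[5] K. Han, Y. Wu, H. Huang and S. Cui, "Triple Eagle: Simple, fast and practical budget-feasible mechanisms," *NeurIPS*, 2023.

[6] K. Han and P. Lu, "Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time," arXiv:2612.47310, 2026.

[7] A. Badanidiyuru, R. Kleinberg and Y. Singer, "Learning on a budget: Posted price mechanisms for online procurement," *EC*, 2012.

[8] G. Amanatidis, P. Kleer and G. Schäfer, "Budget-feasible mechanism design for non-monotone submodular objectives: Offline and online," *Mathematics of Operations Research* 47(3), 2022; arXiv:1905.00848.

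[9] X. Bei, N. Chen, N. Gravin and P. Lu, "Budget feasible mechanism design: From prior-free to Bayesian," *STOC*, 2012.

[10] A. Charalampopoulos, D. Fotakis and T. Tolias, "Repeated descent: A framework for online budget-feasible auctions," arXiv:2606.01142, 2026.

[11] M. Hajiaghayi, R. Kleinberg and D. Parkes, "Adaptive limited-supply online auctions," *EC*, 2004.

[12] M. Hajiaghayi, R. Kleinberg, M. Mahdian and D. Parkes, "Online auctions with re-usable goods," *EC*, 2005.

## Appendix

### A. Moderate Values of $\omega$

The lemmas of [1] are stated for sufficiently large $\omega$, but its Appendix B mentions $\omega\ge12$ for the i.i.d. model. Our argument reaches this range for *OMZ* whenever $A$ is a uniformly random half.

Take $\delta=5/3$ and $z=\mathrm{OPT}/12\ge v$. The proofs of (1) for *OMZ*, of (2), and of $g\le M$ did not use $\delta\ge2$. In particular, $\rho\le6M/5$. Lemma 2 with $\lambda=6M/5$ gives weights $w''$ of total at least $\max\{\mathrm{OPT}-6M/5,\ 2M/5\}\ge3z$. Scale them down to total $3z$. By (1),

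$$V(S)\ge\min\{3g/5-z,\ w''(L)\}.$$

By symmetry between $A$ and $L$, we have $w(A)\ge3z$ with probability at least $1/2$, and then $g\ge2z$ by (2). The variable $w''(L)$ has mean $3z/2$ and variance at most $3z^2/4$. By Chebyshev's inequality, it falls below $z/5$ with probability at most $75/169<4/9$. Hence $V(S)\ge z/5=\mathrm{OPT}/60$ with probability at least $1/18$.

### B. Competitiveness of the Original *OMG* with Early Departures

Assume random arrivals and truthful reports. Suppose also that each user lies in $E$ with probability at least $\gamma$, and that these events have pairwise non-positive covariances. Then the bound of Lemma 5 holds for *OMG* itself when $\delta\ge2$.

To see this, let $\rho$ be the result of Algorithm 2 on $(1/2,E)$. If $\rho=0$, then (1) is trivial. Otherwise, the payments last set before this threshold took effect total at most $1/2$. Every other payment is at most the winner's marginal value over the earlier winners, divided by $\rho$. These payments total at most $V(S)/\rho$. Each late user is examined on arrival, so (1) follows as in Lemma 5. Lemmas 3 and 4 then apply with $E$ in place of $A$, since the proof of Lemma 4 treats its two random sets separately.
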